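# Sketching Can Destroy Privacy: Recovering a Whole Training Set from Compressed Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sketch of a gradient is a function of that gradient, so sketching is usually regarded as, at worst, a weak defense for training data. We prove that it can be the cause of the leak. We study logistic regression with $d$ parameters and $n$ examples, where $n$ is an arbitrarily large polynomial in $d$ and every transmitted number has $O(\log d)$ bits.

Without compression, the transcript of distributed gradient descent can be simulated from a summary whose length does not depend on $n$, the step size or the condition number. For large i.i.d. datasets, it does not even permit membership inference. With random sketching, a passive observer of the aggregated messages recovers every training input in polynomial time, provided the inputs are non-degenerate and training is sufficiently slow. With unlimited computation, a window of $O(nd)$ scalar messages suffices, which is optimal. At small step sizes, the polynomial-time attack extends to ReLU networks of any width and depth. With exact messages, we also determine the number of rounds needed for any analytic model, up to an additive constant.

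## 1 Introduction

In federated learning, clients keep their data and exchange gradients. This raises two difficulties: gradients are long, and they reveal information about the data [ZLH19, GBDM20]. Compression is the standard answer to the first [RPU+20], and it has also been proposed as a partial answer to the second [ZLH19, LLSS19].

Song, Wang, Yu and Zhang [SWYZ23] studied both issues for the sketch-and-de-sketch update
$$w_{t+1}=w_t-\eta R_t^\top R_t\nabla f(w_t),$$
where $R_t\in\mathbb R^{b\times d}$ is a fresh random matrix. They showed that it matches the total communication of gradient descent. They also gave conditions under which an attacker recovers the data from enough rounds, so that sketching only postpones the leak. These conditions make the transcript injective in the data vector. They therefore do not cover the inputs of a training set, whose examples can be permuted.

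A natural belief lies behind this line of work: an attacker who sees sketches learns no more than one who sees gradients. This is true for a single round. Over many rounds, however, the sketches also decide where the gradients are evaluated. We ask:

> *Can compressing the gradients make training less private than sending them in full?*

It can, and the gap can be as large as possible.

**Theorem 1.1** (Informal version of Theorem 6.3). *Train $\ell_2$-regularized logistic regression on $n=d^p$ random one-hot encoded records, for any fixed $p\ge3$. Use weak regularization, the standard step sizes, and $O(\log d)$ bits per transmitted number.*

- *If gradients are sent in full, no observer can distinguish a training record from a fresh record with non-vanishing advantage.*
- *If gradients are sketched to one number per round, an observer recovers the attributes of all $n$ records exactly, in polynomial time.*

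The reason is geometric. Gradient descent follows a curve of very low complexity, so it reveals little beyond gradients and Hessians along that curve. Sketching pushes the iterate off the curve in random directions and then reports an accurate measurement at the new point. Honest training thereby probes the higher derivatives of the loss. These derivatives are weighted moment tensors of the training inputs.

**Our contributions:**

- We give a passive polynomial-time attack that recovers a training set of any polynomial size from aggregated sketches. It applies to logistic regression at the standard step size (Theorem 5.2), and to ReLU networks at small step sizes (Theorem 5.3). We know of no earlier guarantee for a passive attack that recovers polynomially more data than the model has parameters.
- We determine how many scalar messages recovery needs. For any analytic model whose data have $M$ real parameters, $M+2$ exact messages determine the gradient of the loss everywhere (Theorem 5.1). The lower bound of [SWYZ23] is $M$. For logistic regression, $O(M)$ messages suffice at logarithmic precision (Theorem 5.2).
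- We prove that the gradient descent path of logistic regression is close to a piecewise polynomial whose complexity does not depend on the condition number (Theorem 6.1). This bounds the leakage of uncompressed training (Theorem 6.2).

**Roadmap.** Section 2 discusses related work and fixes notation. Section 3 gives the setting, and Section 4 describes the attack. Section 5 states its guarantees. Section 6 treats uncompressed training and the separation. Section 7 concludes. All proofs are in the appendix.

## 2 Related Work

**Compression and Privacy.** Compression can amplify differential privacy in mean estimation [CSOK23]. On the other hand, experiments show that compressed gradients can still be inverted [YJW+23], and the randomness of zeroth-order methods does not by itself give differential privacy [GRS25]. These negative results say that compression fails to remove a leak. Ours says that it creates one. For $b=1$, the update above is the random directional derivative method [NS17].

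**Data Reconstruction.** Wang, Lee and Lei [WLL23] recover a batch from one gradient of a wide network by tensor decomposition. Our last step is also a tensor decomposition, but our tensors come from many rounds rather than many neurons. SPEAR [DBMV24] uses the low rank of one gradient and needs a batch smaller than the layer. Reconstruction from trained weights is analyzed in [IBTM25, SWQL26, TMMC26]. In particular, [IBTM25] places the threshold for random features where the parameter count exceeds the total size of the data.

Among passive multi-round attacks, Xu and Neglia [XN21] recover a client's optimal least-squares model. SRATTA [MLM+23] finds examples that appear alone in the update of a ReLU neuron.

**Techniques.** Our analysis of the attack follows the small-ball approach to system identification [SMT+18], with the inequality of Carbery and Wright [CW01]. Theorem 5.1 uses a dimension count in the spirit of Sontag [Son02] and of probabilistic Takens theorems [BGS20]. The additional difficulty here is that the measurements also drive the trajectory.

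Theorem 6.1 is a nonlinear counterpart of the low numerical rank of Krylov matrices [BT17]. Piecewise polynomial approximation in time is used for parabolic equations [SS00] and for sampling [LSV18]. We combine it with the self-concordance of the logistic loss [Bac10]. Bounding the information about one example by the total information is standard [BZV20].

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The integers $A,k\ge1$ are fixed, and $q:=2k+2$. Constants $c,C>0$ depend only on the parameters declared fixed, and may change between lines. Asymptotics are for $d\to\infty$, and "whp" means with probability $1-o(1)$. Running times count real arithmetic operations.

## 3 Problem Setup

There are $n$ examples $(x_i,y_i)$, with unit vectors $x_i\in\mathbb R^m$ and labels $y_i\in\{\pm1\}$. They are divided equally among $N$ clients. The model is $h(w,x)=\psi(\theta,Wx)$ with parameters $w=(W,\theta)\in\mathbb R^d$. Logistic regression is the case $h(w,x)=\langle w,x\rangle$, where $m=d$.

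With $\ell(z)=\log(1+e^{-z})$ and $0<\mu\le1$, the losses are
$$f_c(w)=\frac Nn\sum_{i\text{ held by }c}\ell\big(y_ih(w,x_i)\big)+\frac\mu2|w|^2,\qquad f=\frac1N\sum_{c=1}^Nf_c .$$
For logistic regression, $f$ is $L$-smooth with $L=\mu+1/4$, and we write $w^*$ for its minimizer.

Messages have resolution $\sigma\le 1$. Each coordinate $z$ is sent as $\mathsf Q(z)=\sigma\lfloor z/\sigma+\upsilon\rfloor$, with a fresh uniform $\upsilon\in[0,1]$. The value $\sigma=0$ denotes exact messages. In round $t$, client $c$ sends $\mathsf Q(R_t\nabla f_c(w_t))$. The server broadcasts the average $a_t$, and everyone sets
$$w_{t+1}=w_t-\eta R_t^\top a_t. \tag{1}$$
This is the algorithm of [SWYZ23] with one local step and finite precision. Uncompressed training is the case $R_t=I$. A *Gaussian sketch* has $1\le b\le d$ rows and independent $\mathcal N(0,1/b)$ entries. We write $S_t=R_t^\top R_t$ and $g_t=\nabla f(w_t)$, so that $|a_t-R_tg_t|\le\sqrt b\,\sigma$.

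Our attacker knows the architecture, the hyperparameters, $n$, $w_0$ and the sketches. It sees only the broadcasts $a_t$. Every client has this view, even under secure aggregation. The attacker *recovers the inputs* if it outputs vectors $\hat x_i$ with $\min_\pm|\hat x_i\pm x_i|\le d^{-A}$ for all $i$, after reordering. The sign ambiguity is unavoidable for logistic regression, where $(x,y)$ and $(-x,-y)$ have the same loss.

**Assumption 3.1.** We have $n\le d^A$, and the matrix $(\langle x_i,x_j\rangle^k)_{i,j}$ has least eigenvalue at least $d^{-A}$.

By diagonal dominance, this holds for a large enough constant $k$ whenever $|\langle x_i,x_j\rangle|\le d^{-c}$ for all $i\ne j$.

**Definition 3.2.** The examples are *visible* at $w$ if, for each $i$,

- $\psi(\theta,\cdot)$ is affine near $Wx_i$, with gradient $\gamma_i$ satisfying $d^{-A}\le|\gamma_i|\le d^A$;
- $|h(w,x_i)|\le A\log d$.

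For logistic regression, only the second condition is a restriction. For a ReLU network, the first asks that no example sit on a kink and that each example send a backpropagated signal to the first layer.

## 4 Our Algorithm

The attacker computes every iterate from (1). It then looks for a stretch of training in which the steps are small and of comparable length.

**Definition 4.1.** The window of rounds $\tau,\dots,\tau+T_0-1$ is *$(\rho,E)$-steady* if each of its rounds satisfies
$$d^{-E}\rho\le|w_{t+1}-w_t|\le\rho/T_0 .$$

**Algorithm 1** (Passive recovery of the inputs).

1. Select a window of $T_0$ rounds, starting at some round $\tau$.
2. Over a class $\mathcal F$ of candidate losses, compute
$$\hat f\in\arg\min_{f'\in\mathcal F}\ \sum_{t=\tau}^{\tau+T_0-1}|R_t\nabla f'(w_t)-a_t|^2 .$$
3. Contract $\nabla^{q-1}\hat f(w_\tau)$ and $\nabla^q\hat f(w_\tau)$ with random vectors, and decompose the resulting tensor as in Appendix D.

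Step 2 is multi-round gradient matching. We use it with two classes.

- $\mathcal F_{\rm poly}$ consists of all polynomials in $w$ of degree at most $q$. Step 2 is then linear least squares, and the algorithm runs in polynomial time.
- $\mathcal F_{\rm data}$ consists of the logistic regression losses of all datasets of $n$ unit vectors. This class needs fewer rounds, but we do not know how to optimize over it efficiently.

**Theorem 4.2.** *Fix $E\ge1$. There is $C_1=C_1(q,E)$ with the following property. Use Gaussian sketches, with $\eta\le1$, $\rho\le d^{-C_1}$, $\sigma\le\rho^q$ and $T_0\le d^E$. Suppose that either*

*(a) $\mathcal F=\mathcal F_{\rm poly}$ and $T_0\ge C_1d^q$, or*

*(b) $f\in\mathcal F=\mathcal F_{\rm data}$ and $T_0\ge C_1nd\,\log(1/\rho)/\log d$.*

*For each $\tau$, the following implication holds with probability at least $1-e^{-d}$. If the window is $(\rho,E)$-steady, if $\|\nabla^{q+1}f\|\le d^E$ within distance $\rho$ of $w_\tau$, and if in case (b) also $|w_\tau|\le d^E$, then*
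$$\|\nabla^j\hat f(w_\tau)-\nabla^jf(w_\tau)\|_F\le d^{C_1}\rho\qquad(1\le j\le q).$$

Part (a) uses neither convexity nor any structure of the model.

## 5 Attack Sketched Training

### 5.1 Warm-up: Exact Messages

**Theorem 5.1.** *Let $(f_X)$ be a family of losses indexed by an open set of data vectors $X\in\mathbb R^M$, with $\nabla f_X(w)$ jointly real analytic in $X$ and $w\in\mathbb R^d$. Run (1) on $f_X$ with Gaussian sketches, $\sigma=0$, any $\eta>0$, and $\nabla f_X(w_0)\ne0$. Almost surely, every $X'$ consistent with the first $M+2$ broadcasts satisfies $\nabla f_{X'}\equiv\nabla f_X$.*

*In particular, for logistic regression on any dataset with $\nabla f(w_0)\neq0$, the first $nd+2$ broadcasts determine all inputs up to sign and order.*

With fewer than $M$ transmitted numbers, the map from $X$ to the transcript is never injective [SWYZ23]. Exact messages carry infinitely many bits, however. The remaining results work at finite precision.

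### 5.2 Logistic Regression

Let $\lambda:=\lambda_{\min}(\nabla^2f(w^*))$. The slowest direction at the optimum takes about $1/(\eta\lambda)$ rounds to contract by a constant factor. Once this time is long enough, the data leak.

**Theorem 5.2.** *Consider logistic regression under Assumption 3.1, with the examples visible at $w^*$. Use Gaussian sketches, and let*
$$\mu\ge d^{-A},\qquad d^{-A}\le\eta\le\frac1{(1+3d/b)L},\qquad |w_0|\le d^A,\qquad |w_0-w^*|\ge d^{-A}.$$
*There is a constant $C$ such that, for every $\sigma\le d^{-C}$, Algorithm 1 whp recovers the inputs from the first $\lceil C\log d/(\eta\mu)\rceil$ rounds in each of these cases.*

*(a) If $\eta\lambda d^{2k+2}\to0$, it does so in polynomial time, with a window of $O(d^{2k+2})$ rounds.*

*(b) If $\eta\lambda nd\to0$, it does so with $\mathcal F_{\rm data}$ and a window of $O(nd)$ rounds.*

The upper limit on $\eta$ is the step size of [SWYZ23]. The number of rounds has the order that their convergence bound prescribes for inverse polynomial accuracy.

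For $b=O(1)$, the window in (b) is optimal up to a constant at this precision. Specifying $n$ unit vectors to accuracy $1/d$ takes $\Omega(nd\log d)$ bits, while a round carries $O(b\log d)$ bits.

### 5.3 Neural Networks and Other Sketches

**Theorem 5.3.** *Let Assumption 3.1 hold. Condition on the run up to a round $\tau$, and put $g=\nabla f(w_\tau)$. Suppose that the examples are visible at $w_\tau$ and that $|g|\ge d^{-A}$. Suppose also that, within distance $d^{-A}$ of $w_\tau$, the loss is smooth with derivatives of orders $1,\dots,q+1$ bounded by $d^A$. Let the sketches be Gaussian, or i.i.d. with*
$$\|R_t\|\le d^A,\qquad \mathbb E S_t=I,\qquad \mathbb E\,(S_tg)(S_tg)^\top\succeq d^{-A}|g|^2I. \tag{2}$$
*There is a constant $C$ such that, if $\eta\le d^{-C}$ and $\sigma\le\eta^q$, then Algorithm 1 whp recovers the inputs from the next $d^{O(1)}$ rounds, in polynomial time.*

There is no lower bound on the width, and the weights need not be random.

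Condition (2) holds, with a larger $A$, for the AMS, CountSketch, sparse embedding and SRHT matrices of [SWYZ23] with $b<d$. It suffices that three coordinates of $g/|g|$ have inverse polynomial size (Appendix E.2).

## 6 Privacy of Uncompressed Training

In this section the model is logistic regression. The first two theorems concern $R_t=I$ and any step size $\eta\le1/L$. Let $\bar w_t$ be the gradient descent path from $w_0$ without rounding.

**Theorem 6.1.** *Let $B\ge1$, $\epsilon\in(0,1/2)$ and $\Lambda=\log(2T/\epsilon)$. There is a partition of $\{0,\dots,T\}$ into $O(B\Lambda^3)$ intervals with the following property, for every dataset with $|w_0|,|w^*|\le B$. On each interval, $\bar w_t$ stays in a ball of radius $1/4$ and is within $O(\epsilon)$ of a polynomial in $t$ of degree $O(\Lambda^3)$.*

We now give the observer more than our attacker had. Let $\Pi$ consist of all individual client messages in the first $T$ rounds.

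**Theorem 6.2.** *Let $B\ge\max(1,|w_0|)$ and $\sigma>0$. Put $\Lambda=\log(2dBT/\sigma)$ and $\delta=CNT^3d^{3/2}\sigma$. Every dataset with $|w^*|\le B$ has a summary of $O(NBd^2\Lambda^8)$ bits, from which a fixed simulator samples $\Pi$ up to total variation distance $\delta$.*

*Consequently, if the examples $Z_1,\dots,Z_n$ are i.i.d. and $Z'$ is an independent copy, then for every $i$,*
$$\mathrm{TV}\big((Z_i,\Pi),(Z',\Pi)\big)\le C\sqrt{NBd^2\Lambda^8/n}+2\delta+2\Pr[|w^*|>B].$$

For the separation we use categorical records. Let $d=2r$. A record has a uniform attribute vector $s\in\{\pm1\}^r$, with one-hot encoding
$$x=r^{-1/2}\Big(\frac{1+s_j}2,\frac{1-s_j}2\Big)_{j\le r}.$$
Its label follows any law with $1/4\le\Pr[y=1\mid x]\le3/4$.

**Theorem 6.3** (Formal version of Theorem 1.1). *Fix an integer $p\ge3$. Divide $n=d^p$ i.i.d. records among $N\le n/d^3$ clients. Let $w_0=0$ and $(nd)^{-4}\le\mu\le1/(n\log n)$. For every sufficiently large constant $C$, the following hold with $\sigma=d^{-C}$.*

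*(i) Without sketching, for every $\eta\le1/L$, $T\le\sigma^{-1/4}$ and $i$, we have $\mathrm{TV}((Z_i,\Pi),(Z',\Pi))\to0$.*

*(ii) With a one-row Gaussian sketch and $\eta=1/((1+3d)L)$, an attacker whp recovers all $n$ attribute vectors exactly from the first $O(d\log d/\mu)$ broadcasts. For $\mu=(nd)^{-4}$, it runs in polynomial time.*

For large $C$, part (i) allows more rounds than part (ii) uses, and each of these rounds carries $d$ times as many numbers.

### 6.1 Discussion

The leak does not come from low bandwidth itself. Clients can send a gradient $b$ coordinates at a time and update only after $\lceil d/b\rceil$ rounds. This has the same bandwidth as sketch-and-de-sketch, and the same bound on total communication up to constants. It also satisfies Theorem 6.2. The leak comes from moving the model after each random measurement.

## 7 Conclusion

Random sketching can turn a protocol that reveals almost nothing about any one record into a protocol that reveals the attributes of all of them. The privacy of a compressor must therefore be analyzed together with the dynamics that it induces.

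Our results have limits. The attack needs full-batch gradients and known sketches, and it does not recover labels. Its precision is $C\log d$ bits for a large constant $C$, and we do not claim that it is practical. It does not apply to the noisy, differentially private algorithm of [SWYZ23]. The guarantee in Theorem 6.2 is for random data and is weaker than differential privacy. Finally, we do not know whether polynomial time is possible with the optimal $O(nd)$ messages.

# Appendix

**Roadmap.** Appendix A collects tools. Appendix B proves Theorem 5.1, and Appendix C proves Theorem 4.2. Appendix D extracts the inputs from the derivatives. Appendix E proves Theorems 5.2 and 5.3. Appendix F proves Theorems 6.1 and 6.2, and Appendix G proves Theorem 6.3.

## A Preliminary

A Gaussian sketch has $\|R\|\le d$ with probability $1-e^{-cd^2}$. It also satisfies $\mathbb E\|R\|_F^2=d$, $\mathbb ES=I$, and
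$$\mathbb E|Sv|^2\le(1+3d/b)|v|^2,\qquad \mathrm{Var}\langle u,Sv\rangle\ge|u|^2|v|^2/b. \tag{3}$$

**Lemma A.1** ([CW01]). *If $Y$ is a nonzero polynomial of degree at most $j$ in independent Gaussian variables, then $\Pr[|Y|\le\epsilon(\mathbb EY^2)^{1/2}]\le Cj\epsilon^{1/j}$.*

**Lemma A.2** (Stability of Jennrich's algorithm, [BCMV14, Section 2]). *Let $\mathcal T=\sum_{i\le n}u_i\otimes v_i\otimes z_i$ have dimensions at most $K$. Suppose that:*

- *all factors have norms in $[1/K,K]$;*
- *the matrices $[u_i]$ and $[v_i]$ have $n$-th singular value at least $1/K$;*
- *any two lines $\mathbb Rz_i$ make an angle of at least $1/K$.*

*Given $n$ and a tensor within $\epsilon/\mathrm{poly}(K)$ of $\mathcal T$, where $\epsilon\le1$, a randomized polynomial-time algorithm returns every rank-one term within error $\epsilon$, with probability at least $1-1/K$.*

**Lemma A.3.** *For each $j\ge2$ there is $c_j>0$ such that $|\ell^{(j)}|+|\ell^{(j+1)}|\ge c_j\ell''$ on $\mathbb R$. For real $\xi$ and complex $|z|\le1$,*
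$$|\ell''(\xi+z)-\ell''(\xi)|\le C|z|\,\ell''(\xi).$$

*Proof.* Put $s=1/(1+e^{-\xi})$. Then $\ell^{(j)}(\xi)=\pi_j(s)$, where $\pi_2=s(1-s)$ and $\pi_{j+1}=s(1-s)\pi_j'$. By Rolle's theorem and induction, $\pi_j$ has degree $j$ and has $j$ simple roots in $[0,1]$, including both endpoints. Hence $\pi_j/(s(1-s))$ and $\pi_j'$ have no common zero in $[0,1]$. Compactness gives the first claim.

For the second, write $\ell''(\xi)=1/(4\cosh^2(\xi/2))$ and use
$$\Big|\frac{\cosh((\xi+z)/2)}{\cosh(\xi/2)}-1\Big|\le e^{|z|/2}-1\le\tfrac23|z|.\qquad\square$$

Let $\mathcal P$ be the space of polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree less than $q$. Its dimension is $O(d^q)$. We give it the rotation-invariant norm
$$\|P\|^2=\sum_{j<q}\|\nabla^jP(0)\|_F^2 .$$
By Taylor expansion, $P$ is bounded by $C\|P\|$ and is $C\|P\|$-Lipschitz on the ball of radius $2$. Also,
$$\|P(u+\vartheta\,\cdot)\|\ge c\min(1,\vartheta)^q\|P\|\qquad(|u|\le1,\ \vartheta>0). \tag{4}$$

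## B Exact Messages

*Proof of Theorem 5.1.* Each $g_t$ is an analytic function of the earlier sketches, and it is nonzero when they all vanish. So almost surely every $g_t$ is nonzero. We consider only such sketch sequences.

Fix $X'$ with $P:=\nabla f_{X'}-\nabla f_X\not\equiv0$. We show that the sequences $(R_0,\dots,R_{M+1})$ satisfying $R_tP(w_t)=0$ for all $t$ form a set of codimension at least $M+1$.

Split these sequences according to $I=\{t\le M+1:P(w_t)=0\}$. Given the earlier sketches, $R_t$ is subject to two constraints.

1. If $t\notin I$, it lies in the proper linear subspace $\{R:RP(w_t)=0\}$.
2. If $t+1\in I$, it is a zero of the analytic map $\Phi(R)=P(w_t-\eta R^\top Rg_t)$.

The second constraint always removes a further dimension. If $t\notin I$, then $\Phi(0)\ne0$, so $\Phi$ does not vanish identically on the subspace. If $t\in I$, then $\Phi\not\equiv0$, because the vectors $R^\top Rg_t$ fill the open half-space $\{v:\langle v,g_t\rangle>0\}$. Thus each $t\in\{1,\dots,M+1\}$ removes a dimension, from $R_t$ if $t\notin I$ and from $R_{t-1}$ otherwise.

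The set of $X'$ with $P\not\equiv0$ is open. Cover it and the space of sketch sequences by countably many compact boxes. Within these boxes all sets above are subanalytic. So a set has dimension at most that of its base plus the largest dimension of a fiber, and projection does not increase dimension [DM96].

Letting $X'$ vary adds at most $M$ dimensions. The sketch sequences that admit such an $X'$ therefore form a null set.

For logistic regression, take $X=(y_ix_i)_i\in\mathbb R^{nd}$. For $j\ge1$ we have $\ell^{(2j+1)}(0)=0$, so $\ell^{(2j)}(0)\ne0$ by Lemma A.3. Hence $\nabla f$ determines every $\sum_ix_i^{\otimes2j}$. These moments determine the measure $\sum_i(\delta_{x_i}+\delta_{-x_i})$. $\square$

## C From a Steady Window to Derivatives

**Lemma C.1.** *Fix $E$. Let $0\ne P\in\mathcal P$, $|u|\le1$ and $|v|\ge d^{-E}$. For independent Gaussian sketches $R,R'$ and some $C=C(q,E)$,*
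$$\Pr\big[\,|R'P(u+R^\top Rv)|\le d^{-C}\|P\|\,\big]\le1/d .$$

*Proof.* Let $Q=P(u+|v|\,\cdot)$, so that $\|Q\|\ge d^{-C}\|P\|$ by (4). Choose coordinates with $v/|v|=e_1$. The vector $R^\top Re_1$ has the law of $(\chi,\sqrt{\chi/b}\,\zeta)$, where $b\chi\sim\chi^2_b$ and $\zeta\sim\mathcal N(0,I_{d-1})$ are independent.

In degree below $q$, the change between the monomial and Hermite bases has norm $d^{O(1)}$ in both directions. So for $\chi\in[1,2]$,
$$\mathbb E_\zeta|Q(\chi,\sqrt{\chi/b}\,\zeta)|^2\ge d^{-C}\|Q(\chi,\cdot)\|^2 .$$
By Stirling's formula, $\chi$ has density at least $c$ on $[1,1+b^{-1/2}]$. On this interval, the squared $L^2$ norm of a univariate polynomial of degree below $q$ is at least $cb^{-q}$ times the sum of its squared coefficients. Applying this to each coefficient of $Q(\chi,\cdot)$ gives
$$\mathbb E|Q(R^\top Re_1)|^2\ge d^{-C}\|Q\|^2 .$$
The variable $|R'Q(R^\top Re_1)|^2$ has the same mean. It is a polynomial of degree at most $4q$ in Gaussian variables, so Lemma A.1 applies. $\square$

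*Proof of Theorem 4.2.* Condition on the run before round $\tau$, and put $u_t=(w_t-w_\tau)/\rho$. For a loss $f'$, let $P_{f'}\in\mathcal P$ be the Taylor polynomial of degree $q-1$ at $0$ of $u\mapsto\nabla f'(w_\tau+\rho u)$. Define
$$|P|_*=\max_{t\text{ in the window}}|R_tP(u_t)| .$$
Let $\mathcal E$ be the event that the hypotheses of the implication hold and $\|R_t\|\le d$ throughout the window. On $\mathcal E$ we have $|u_t|\le1$ and $|P|_*\le Cd\|P\|$. The constants $C$ below depend only on $q$ and $E$. We choose $C_1$ last.

**The fit is accurate on the window.** On $\mathcal E$, Taylor's theorem gives
$$|R_tP_f(u_t)-a_t|\le d^{E+1}\rho^q+\sqrt b\,\sigma\le d^C\rho^q .$$
Compare $\hat f$ with the degree-$q$ Taylor polynomial of $f$ in case (a), and with $f$ itself in case (b). This gives $|R_t\nabla\hat f(w_t)-a_t|\le\sqrt{T_0}\,d^C\rho^q$. In both cases $\|\nabla^{q+1}\hat f\|=O(1)$. Therefore
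$$|P_{\hat f}-P_f|_*\le d^C\rho^q. \tag{5}$$

**A fixed polynomial is detected.** On $\mathcal E$, steadiness and $\sigma\le\rho^2$ imply
$$\eta|g_t|/\rho\ge d^{-E-3},\qquad |u_{t+1}-(u_t-\eta S_tg_t/\rho)|\le d^2\rho .$$
Split the window into disjoint pairs of rounds $(t,t+1)$. Both $u_t$ and $g_t$ are determined before $R_t$ and $R_{t+1}$ are drawn. Whenever $|u_t|\le1$ and $\eta|g_t|/\rho\ge d^{-E-3}$, Lemma C.1 applies conditionally, with $v=-\eta g_t/\rho$.

Rounding changes $R_{t+1}P(u_{t+1})$ by at most $Cd^3\rho\|P\|$, which is negligible for large $C_1$. So for every fixed $P$,
$$\Pr\big[\mathcal E\text{ and }|P|_*<d^{-C}\|P\|\big]\le d^{-\lfloor T_0/2\rfloor}. \tag{6}$$

**Union bound.** In case (a), take a $d^{-C-2}$-net of the unit sphere of $\mathcal P$. It has $\exp(O(d^q\log d))$ points. Apply (6) to each of them and use $|P|_*\le Cd\|P\|$. For large $C_1$, except with probability $e^{-2d}$, on $\mathcal E$ we have $\|P\|\le2d^C|P|_*$ for all $P\in\mathcal P$.

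In case (b), the map $(y_ix_i)_i\mapsto P_{f'}$ is $d^C$-Lipschitz, since $|w_\tau|\le d^E$. So $\{P_{f'}-P_f:f'\in\mathcal F\}$ has a $\rho^q$-net with $\exp(O(nd\log(1/\rho)))$ points. The same argument gives $\|P\|\le d^C(|P|_*+\rho^q)$ on this set.

In either case, (5) yields $\|P_{\hat f}-P_f\|\le d^C\rho^q$. Since $\nabla^{j-1}P_{f'}(0)=\rho^{j-1}\nabla^jf'(w_\tau)$, the theorem follows. $\square$

## D From Derivatives to Inputs

**Lemma D.1.** *Let Assumption 3.1 hold, and let the examples be visible at $w$. Given $\nabla^{q-1}f(w)$ and $\nabla^qf(w)$ within $d^{-C}$, for a large enough $C$, one can whp recover the inputs in polynomial time.*

*Proof.* Draw a standard Gaussian vector $\beta$, with one entry per row of $W$. Put $\xi_i=y_ih(w,x_i)$ and $\alpha_i=y_i\langle\gamma_i,\beta\rangle$. Whp, $d^{-C}\le|\alpha_i|\le d^C$ for all $i$. For small $v\in\mathbb R^m$,
$$f(W+\beta v^\top,\theta)=\frac1n\sum_i\ell\big(\xi_i+\alpha_i\langle v,x_i\rangle\big)+\text{a quadratic in }v .$$
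For $j\ge3$, the $j$-th derivative at $v=0$ is a known contraction of $\nabla^jf(w)$. It equals
$$\mathcal T_j=\frac1n\sum_i\ell^{(j)}(\xi_i)\,\alpha_i^j\,x_i^{\otimes j}.$$
Draw standard Gaussians $\zeta_0\in\mathbb R$ and $\zeta\in\mathbb R^m$, and form
$$\zeta_0\mathcal T_{2k+1}+\mathcal T_{2k+2}[\zeta]=\sum_i x_i^{\otimes k}\otimes x_i^{\otimes k}\otimes c_ix_i .$$
Given $\beta$, each $c_i$ is a centered Gaussian. Its standard deviation lies in $[d^{-C},d^C]$, by Lemma A.3 and the bound $\ell''(\xi_i)\ge d^{-A}/4$. So whp $d^{-C}\le|c_i|\le d^C$ for all $i$.

By Assumption 3.1, the matrix $[x_i^{\otimes k}]$ has least singular value at least $d^{-A/2}$. The $2\times2$ principal submatrices of its Gram matrix give $1-|\langle x_i,x_j\rangle|^k\ge d^{-A}$, which separates the lines $\mathbb Rx_i$. Lemma A.2 now returns the rank-one terms. Normalizing their third factors gives the vectors $\pm x_i$ within $d^{-A}$. $\square$

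## E Training Produces Steady Windows

### E.1 Logistic Regression

**Lemma E.1.** *In the setting of Theorem 5.2, fix $A_1$. There is $E=E(A,A_1)$ such that the following holds for every sufficiently large fixed $\kappa$. Let $\rho=d^{-\kappa}$, $\sigma\le\rho^2$, $T_0\le d^{A_1}$ and $\eta\lambda T_0\to0$. Let $T=\lceil C_\kappa\log d/(\eta\mu)\rceil$, with $C_\kappa$ large enough.*

*Then whp $|w_T-w^*|\le\rho$, and the first $T$ rounds contain a $(\rho,E)$-steady window that starts within distance $\rho$ of $w^*$.*

*Proof.* Exponents $C$ in this proof do not depend on $\kappa$. For large $d$ we have $2T_0\le T\le d^{2A+1}$, using $\lambda\ge\mu$. Put $z_t=w_t-w^*$ and $\rho_0=\rho/(d^4T_0^2)$.

**Arrival.** By (3), the bound $|g_t|^2\le L\langle g_t,z_t\rangle$ and strong convexity,
$$\mathbb E\big[|z_t-\eta S_tg_t|^2\mid z_t\big]\le|z_t|^2-\eta\langle g_t,z_t\rangle\le(1-\eta\mu)|z_t|^2. \tag{7}$$
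Rounding adds at most $d\sigma$ per round to the $L^2$ norm of $z_t$. Also $|z_0|\le d^C$, since $|w^*|^2\le2/\mu$. So whp $|z_T|\le\rho_0$, and the stopping time $\tau=\min\{t:|z_t|\le\rho_0\}$ satisfies $1\le\tau\le T/2$.

The quadratic polynomials $\langle z_t,z_t-\eta S_tg_t\rangle$ and $\langle g_t,S_tg_t\rangle$ have conditional means at least $\frac34|z_t|^2$ and $|g_t|^2$, respectively. By Lemma A.1, whp for all $t\le T$,
$$|z_t-\eta S_tg_t|\ge d^{-C}|z_t|,\qquad |S_tg_t|\ge d^{-C}|g_t|,\qquad \|R_t\|\le d. \tag{8}$$
In particular, $|z_\tau|\ge d^{-C}\rho$.

**The iterates stay close.** Condition on the run before round $\tau$. By (7), $\mathbb E|z_{\tau+s}|^2\le4\rho_0^2$ for $s\le T_0$. So whp $|z_{\tau+s}|\le dT_0\rho_0$ for all such $s$. Each step in the window then has length at most $d^3T_0\rho_0+d^2\sigma\le\rho/T_0$.

**Linearization.** Let $H=\nabla^2f(w^*)$, $G_s=I-\eta S_{\tau+s}H$, and $\zeta_s=G_{s-1}\cdots G_0z_\tau$. The computation in (7) gives $\mathbb E|G_sv|^2\le|v|^2$ for every fixed $v$.

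Until $|z_{\tau+s}|$ first exceeds $dT_0\rho_0$, the error $z_{\tau+s+1}-G_sz_{\tau+s}$ has conditional $L^2$ norm at most $Cd\rho^2$. Summing these errors and applying Markov's inequality, whp
$$\max_{s\le T_0}|z_{\tau+s}-\zeta_s|\le d^C\rho^2. \tag{9}$$

**The iterates do not collapse.** Let $e$ be a unit eigenvector of $H$ for $\lambda$. Put $G_{(s)}=G_{s-1}\cdots G_1$, with $G_{(1)}=I$. Then
$$Y_s=(1-\eta\lambda)^{-(s-1)}\langle e,G_{(s)}e\rangle$$
is a martingale with $Y_1=1$. For $s\le T_0$ it satisfies $\mathbb EY_s^2\le(1-\eta\lambda)^{-2T_0}=1+o(1)$. By Doob's inequality, whp $|G_{(s)}^\top e|\ge1/2$ for all $1\le s\le T_0$.

These matrices are independent of $S_\tau$. Given them,
$$\langle e,\zeta_s\rangle=\langle G_{(s)}^\top e,\ z_\tau-\eta S_\tau Hz_\tau\rangle$$
is a quadratic polynomial in Gaussian variables. By (3), its variance is at least $\eta^2\mu^2|z_\tau|^2/(4b)$. Lemma A.1 and a union bound show that whp $|\zeta_s|\ge d^{-C}\rho$ for all $s\le T_0$.

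For large $\kappa$, (9) transfers this bound to $z_{\tau+s}$. Finally, $|g_t|\ge\mu|z_t|$ and (8) show that every step in the window has length at least $d^{-E}\rho$, with $E$ independent of $\kappa$. $\square$

*Proof of Theorem 5.2.* We choose the constants in the following order.

1. Put $A_1=A+q+2$, and take $E\ge A_1$ from Lemma E.1.
2. Take $C_1$ from Theorem 4.2.
3. Choose $\kappa$ large enough for both results, and so that $d^{C_1-\kappa}$ meets the tolerance of Lemma D.1 with $A+1$ in place of $A$.
4. Put $\rho=d^{-\kappa}$ and require $\sigma\le\rho^q$. Let $T_0=\lceil C_1d^q\rceil$ in case (a), and $T_0=\lceil C_1\kappa nd\rceil$ in case (b).

In both cases $T_0\le d^{A_1}$ for large $d$, and $\eta\lambda T_0\to0$.

The attacker selects any steady window whose start is within distance $1$ of $w_T$. One exists whp by Lemma E.1. Its start is within distance $2$ of $w^*$, so the examples are visible there with parameter $A+1$, and $|w_\tau|\le d^E$.

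The derivative $\nabla^{q+1}f$ is bounded everywhere by a constant. By a union bound, Theorem 4.2 holds for all $\tau\le T$ at once. Lemma D.1 completes the proof. $\square$

### E.2 Small Step Sizes

*Proof of Theorem 5.3.* We choose a polynomial $T_0$ first and make $\eta$ small afterwards. Put $\rho=2d^{3A}T_0\eta$, so that $\sigma\le\rho^q$. If $\|R_t\|\le d^A$ throughout the window, induction shows that every step has length at most $\rho/T_0$ and that $|g_t-g|\le d^A\rho$.

**Gaussian sketches.** Let $T_0\le d^{q+1}$. By Lemma A.1, whp $|S_tg_t|\ge d^{-C}|g_t|$ throughout the window. So the window is $(\rho,E)$-steady for some $E=E(A,q)$, which we take to be at least $A+q+1$. Choose $T_0=\lceil C_1d^q\rceil$, and apply Theorem 4.2(a) and Lemma D.1.

**Sketches satisfying (2).** We repeat the proof of Theorem 4.2(a) with a substitute for (6). Let $\Delta_1,\Delta_2,\dots$ be independent copies of $-S_tg/|g|$. For $Q\in\mathcal P$, put
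$$\varepsilon^2=\max_{0\le j<q}\mathbb E|Q(\Delta_1+\dots+\Delta_j)|^2 .$$
For $j<q$, the finite difference
$$\sum_{I\subseteq[j]}(-1)^{j-|I|}Q\Big(\sum_{i\in I}\Delta_i\Big)$$
has $L^2$ norm at most $2^j\varepsilon$. It equals $\nabla^jQ(0)[\Delta_1,\dots,\Delta_j]$, up to an error of at most $d^C\sum_{i>j}\|\nabla^iQ(0)\|_F$.

By independence and (2), this main term has $L^2$ norm at least $d^{-Aj/2}\|\nabla^jQ(0)\|_F$. Downward induction on $j$ gives $\|Q\|\le d^C\varepsilon$.

Let $R'$ be a further independent sketch. For some $j<q$, the variable $|R'Q(\Delta_1+\dots+\Delta_j)|^2$ therefore has mean at least $d^{-C}\|Q\|^2$. It is also bounded by $d^C\|Q\|^2$. So it is at least $d^{-C_0}\|Q\|^2$ with probability at least $d^{-C_0}$. Here $C_0$ is an integer depending only on $A$ and $q$.

Take $T_0=d^{C_0+q+1}$, and split the window into blocks of $q$ rounds. Put $\vartheta=\eta|g|/\rho\ge d^{-4A}/(2T_0)$. In a block starting at $t$,
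$$u_{t+j}=u_t-\vartheta\sum_{i<j}S_{t+i}\,g/|g|+O(\rho).$$
Apply the previous paragraph to $Q=P(u_t+\vartheta\,\cdot)$, and use (4). For small enough $\eta$, each block contains a round with $|R_sP(u_s)|\ge d^{-C}\|P\|$, with conditional probability at least $d^{-C_0}$.

Thus (6) holds with right side $\exp(-cd^{q+1})$. This beats the net of size $\exp(O(d^q\log d))$. The other steps are unchanged, with $d^A$ as the bound on $\|R_t\|$ and a correspondingly finer net. We obtain the derivatives within $d^C\rho$ and apply Lemma D.1. $\square$

For the four sketches named after Theorem 5.3, the second-moment computations in [SWYZ23] give
$$\mathbb E\langle v,Sg\rangle^2=\langle v,g\rangle^2+\nu\sum_{i<j}(g_iv_j+g_jv_i)^2,$$
where $\nu=1/b$, or $\nu=(d-b)/(b(d-1))$ for SRHT. Normalize $|g|=1$, and suppose $|g_1|,|g_2|,|g_3|\ge d^{-A}$. The three terms with $i,j\le3$ control the pairwise sums of $v_1/g_1$, $v_2/g_2$ and $v_3/g_3$. Hence they control $v_1$. The terms $g_1v_j+g_jv_1$ then control all of $v$, with polynomial losses. This proves (2).

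## F Uncompressed Gradient Descent

*Proof of Theorem 6.1.* Absorb the labels into the inputs. We use three standard facts about gradient descent on a smooth convex function:

- the gradient norm is non-increasing;
- each step lowers $f$ by at least $\frac\eta2|\nabla f|^2$;
- $f(\bar w_t)-f(w^*)\le|w_0-w^*|^2/(2\eta t)$.

Summing the decrease over the rounds between $t/2$ and $t$ gives
$$|\nabla f(\bar w_t)|\le CB/(\eta t)\qquad(t\ge2). \tag{10}$$

Let $J=\lceil\log_2(1/\epsilon)\rceil$. Fix $t_0\le T$ and an integer $U$ with $4J\le U\le c_0t_0/(B\Lambda^2)$, for a small absolute constant $c_0$. We show that $z_s=\bar w_{t_0+s}-\bar w_{t_0}$ is close to a polynomial on $U/2\le s\le U$.

**A fixed-point equation.** Let $g$ and $H$ be the gradient and Hessian at $\bar w_{t_0}$. Put
$$\mathcal N(z)=\nabla f(\bar w_{t_0}+z)-g-Hz,\qquad K_j=\eta(I-\eta H)^j .$$
Write $(K*e)_s=\sum_{j<s}K_{s-1-j}e_j$. On $\{0,\dots,U\}$, the sequence $z$ is the unique solution of
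$$z=-K*(g+\mathcal N(z)).$$

Let $\Gamma=(I+\eta UH)^{1/2}$, and give complex sequences the norm $\|z\|_\Gamma=\max_s|\Gamma z_s|$. For complex vectors $v,z$ with $|z|\le1$, Lemma A.3 and Cauchy–Schwarz give
$$|v^*\mathcal N(z)|\le C|z|\,|H^{1/2}z|\,|H^{1/2}v| .$$
Also, $x(1-x)^j\le1/(j+1)$ on $[0,1]$. Hence
$$|\Gamma^{-1}\mathcal N(z)|\le\frac{C|\Gamma z|^2}{\eta U},\qquad \sum_{j<U}\|\Gamma K_j\Gamma\|\le C\eta U\Lambda. \tag{11}$$
Together with (10), this gives $\|K*g\|_\Gamma\le Cc_0/\Lambda$. It also gives $\|K*\mathcal N(z)\|_\Gamma\le C\Lambda\|z\|_\Gamma^2$ on the unit ball.

Choose a small constant $c_1$, and then $c_0$ much smaller than $c_1$. For complex $|\omega|\le2$, the map
$$z\mapsto-K*(\omega g+\mathcal N(z)) \tag{12}$$
preserves the ball $\|z\|_\Gamma\le c_1/\Lambda$. By Cauchy's estimates, it is a $1/2$-contraction there. Taking $\omega=1$ shows that $|z_s|\le1/4$.

**Replacing the kernel.** Put $j_0=\lfloor U/(2J)\rfloor\ge U/(4J)$. For $x\in[0,1]$, the function $j\mapsto(1-x)^j$ is holomorphic and bounded by $1$ in the open right half-plane. That half-plane contains a Bernstein ellipse for $[j_0,U]$ with parameter $1+\sqrt{j_0/U}$.

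By Bernstein's theorem [Tre13, Theorem 8.2], this function is within $\epsilon/(2U)$ of a polynomial of degree $D=O(\Lambda^{3/2})$ on $[j_0,U]$. Apply this to each eigenvalue of $\eta H$. We obtain a kernel $\tilde K$ that equals $K$ for $j<j_0$, is a polynomial of degree at most $D$ for $j\ge j_0$, and satisfies
$$\sum_{j<U}\|\Gamma(K_j-\tilde K_j)\Gamma\|\le\epsilon\eta U .$$

So (11) and the contraction property also hold with $\tilde K$ in place of $K$. The corresponding fixed point $\tilde z(\omega)$ of (12) is holomorphic in $\omega$, and $\|\tilde z(1)-z\|_\Gamma=O(\epsilon)$.

Expand $\tilde z(\omega)=\sum_{i\ge1}\omega^iz^{(i)}$. Cauchy's estimates give $\|z^{(i)}\|_\Gamma\le2^{-i}$. Hence $z$ is within $O(\epsilon)$ of $\sum_{i\le J}z^{(i)}$.

**Each term is eventually a polynomial.** Suppose that $e_s$ is a polynomial of degree $D'$ for $s\ge s_0$. Then $(\tilde K*e)_s$ is a polynomial of degree at most $D'+D+1$ for $s\ge s_0+j_0$.

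To see this, split $\tilde K$ into a polynomial and a kernel supported on $[0,j_0)$. The first part contributes an indefinite sum of polynomials, plus a fixed linear combination of polynomials coming from $e_0,\dots,e_{s_0-1}$. The second contributes a fixed linear combination of shifts of $e$.

We claim that $z^{(i)}$ is a polynomial of degree at most $(2i-1)(D+1)$ for $s\ge ij_0$. This holds for $z^{(1)}=-\tilde K*g$.

For $i\ge2$, we have $z^{(i)}=-\tilde K*e$. Here $e$ is a sum of multilinear expressions, each in at least two earlier terms whose indices add up to $i$. By induction, $e$ is a polynomial of degree at most $(2i-2)(D+1)$ for $s\ge(i-1)j_0$. The claim follows.

Since $Jj_0\le U/2$, the sum $\sum_{i\le J}z^{(i)}$ is a polynomial of degree $O(\Lambda^3)$ on $[U/2,U]$.

**The partition.** Make the first $CB\Lambda^3$ times singletons. For a later starting time $t$, put $l=\lfloor c_0t/(4B\Lambda^2)\rfloor$. The argument above, with $t_0=t-l$ and $U=2l$, handles the interval $[t,t+l]$. After $O(B\Lambda^2\log T)$ such intervals we reach $T$. $\square$

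*Proof of Theorem 6.2.*

**The summary.** Apply Theorem 6.1 with $\epsilon=\sigma^2/(CB)$. Fix one interval and the center of its ball. By Lemma A.3, the maps $\nabla f_c$ and $\nabla^2f_c$ are holomorphic and $O(B)$ on the complex unit ball around this center. We truncate their Taylor series at degree $O(\Lambda)$ and compose with the polynomial that approximates $\bar w_t$.

Thus, on each interval, the sequences
$$\bar w_t,\qquad\nabla f_c(\bar w_t),\qquad\nabla^2f_c(\bar w_t)$$
are within $\sigma^2$ of polynomials of degree $O(\Lambda^4)$. Expand these in a polynomial basis that is orthonormal on the integer points of the interval, and round each coefficient to $O(\Lambda)$ bits.

This takes $O(NBd^2\Lambda^8)$ bits in total. It yields approximations $\hat w_t$, $\hat g_{c,t}$ and $\hat H_{c,t}$, each with error $O(\sigma^2)$.

**The simulator.** Run the protocol with $\nabla f_c(w_t)$ replaced by $\hat g_{c,t}+\hat H_{c,t}(w_t-\hat w_t)$. Couple this run with the real one by using the same rounding variables.

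The gradient step is non-expansive and $\eta\le4$. So the real run always satisfies $|w_t-\bar w_t|\le4T\sqrt d\,\sigma$. As long as the two runs agree, Taylor's theorem shows that their unrounded messages differ by $O(T^2d\sigma^2)$ in norm.

Two numbers at distance $\Delta$ are rounded differently with probability at most $\Delta/\sigma$. Summing over coordinates, clients and rounds bounds the probability of any disagreement by $CNT^3d^{3/2}\sigma=\delta$.

**Membership.** Let $\Sigma$ be the summary, set to a default value when $|w^*|>B$. Since the examples are independent,
$$\sum_iI(Z_i;\Sigma)\le H(\Sigma)=O(NBd^2\Lambda^8).$$
By Pinsker's and Jensen's inequalities, the average over $i$ of $\mathrm{TV}((Z_i,\Sigma),(Z',\Sigma))$ is $O(\sqrt{NBd^2\Lambda^8/n})$.

Applying the simulator does not increase this distance. Replacing its output by $\Pi$ costs $\delta+\Pr[|w^*|>B]$ on each side. By exchangeability, $\mathrm{TV}((Z_i,\Pi),(Z',\Pi))$ is the same for every $i$. $\square$

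## G The Separation

*Proof of Theorem 6.3.* Take $k=2p+1$ and a large fixed $A$. We first check that the hypotheses of Theorems 5.2 and 6.2 hold whp.

**Assumption 3.1.** Let $s^{(i)}$ be the attribute vector of record $i$. Then $\langle x_i,x_j\rangle=(1+\langle s^{(i)},s^{(j)}\rangle/r)/2$. By the binomial theorem and the Schur product theorem,
$$\big(\langle x_i,x_j\rangle^k\big)_{i,j}\succeq2^{-k}\big((\langle s^{(i)},s^{(j)}\rangle/r)^k\big)_{i,j}.$$
The last matrix has unit diagonal. Its off-diagonal part has expected squared Frobenius norm $O(n^2r^{-k})=o(1)$. So its least eigenvalue is at least $1/2$ whp.

**The slow direction.** All inputs lie in a subspace $\mathcal V$ of dimension $r+1<d$. Hence $w^*\in\mathcal V$ and $\lambda=\mu$.

**The minimizer.** For $w\in\mathcal V$, write $\langle w,x\rangle=\langle\beta,\tilde s\rangle$ with $\tilde s=(1,s)$. This is a linear change of coordinates, and $|w|\le\sqrt d\,|\beta|$.

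Let $\bar\beta$ minimize the regularized population loss. Comparison with $\beta=0$, the label noise and Khintchine's inequality give
$$\log2\ge\tfrac14\,\mathbb E|\langle\bar\beta,\tilde s\rangle|\ge c|\bar\beta| .$$
For a unit vector $v$, we have $\mathbb E\langle v,\tilde s\rangle^2=1$ and $\mathbb E\langle v,\tilde s\rangle^4\le3$. By Cauchy–Schwarz, at least half of this second moment comes from the event $|\langle\bar\beta,\tilde s\rangle|\le C$. So the population Hessian at $\bar\beta$ is at least $cI$ in these coordinates.

By second moments, the empirical gradient at $\bar\beta$ has norm $O_P(\sqrt{d/n})=O_P(1/d)$. Likewise, the empirical Hessian differs from its mean by $O_P(d/\sqrt n)=o_P(1)$.

Within distance $d^{-1/2}$ of $\bar\beta$, each logit changes by at most $1$, so $\ell''$ changes by a factor of at most $e$. The empirical loss is therefore $c$-strongly convex on this ball, and whp its minimizer lies inside.

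It follows that $|w^*|\le C\sqrt d$. By Hoeffding's inequality, all logits at $w^*$ are $O(\sqrt{\log n})$ whp. So the examples are visible at $w^*$.

**The starting point.** Whp $\sum_iy_i\ne0$. Then $\sqrt r\sum_iy_ix_i$ is a nonzero integer vector, so $|\nabla f(0)|\ge1/(2n\sqrt r)$. This gives $|w^*|\ge d^{-A}$.

**Part (i).** Apply Theorem 6.2 with $B=O(\sqrt d)$ and $\Lambda=O(\log d)$. Since $N\le n/d^3$, the first term is $O(d^{-1/4}\log^4d)$. Also $\delta=O(Nd^{3/2}\sigma^{1/4})\to0$ when the exponent of $\sigma$ is large enough.

**Part (ii).** Here $\eta=\Theta(1/d)$, so $\eta\lambda nd=O(\mu n)\to0$, and Theorem 5.2(b) applies. For $\mu=(nd)^{-4}=d^{-(2k+2)}$, we also have $\eta\lambda d^{2k+2}=O(1/d)$, and Theorem 5.2(a) applies.

The inputs are non-negative, with entries in $\{0,r^{-1/2}\}$. Choosing the sign of each output and rounding its entries therefore recovers every attribute vector exactly. $\square$
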